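\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\top}}
\newcommand{\row}{\mathsf r}
\newcommand{\col}{\mathsf c}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\bar\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cn}[1]{\|#1\|_{\Sigma}}
\newcommand{\Qlo}{Q^{\mathrm{lo}}}
\newcommand{\Qmid}{Q^{\mathrm{mid}}}
\newcommand{\Qhi}{Q^{\mathrm{hi}}}

\begin{document}

\begin{center}
{\LARGE Efficient Robust Signal Detection under Arbitrary\\[3pt] Constraints at the Low-Degree Threshold}
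\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the detection of a Gaussian mean lying in a known set, from $N$ observations in $\R^d$ of which an adaptive adversary replaces an $\epsilon$ fraction. Efficient tests with matching lower bounds were known for particular geometries, such as quadratically convex orthosymmetric sets. We treat every set and every $\epsilon\le1/100$. Polynomials of bounded degree fail below an explicit threshold, which is that of the clean problem with $\min\{N,\sqrt N/\epsilon\}$ observations and an alternative enlarged by $\epsilon$. Our main result is that a polynomial-time test attains this threshold within a factor $(Nd)^\eta$, for any fixed $\eta>0$. The test needs only one tensor, which does not depend on the data. The proof reduces every bounded-degree polynomial to matrix-valued $\chi^2$ statistics and makes these robust by semidefinite programming. As applications, we obtain the efficient rates for $\ell_p$ separation with $p>2$ and for Besov bodies. In both cases exhaustive search beats the low-degree threshold by a polynomial factor.
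\end{abstract}

\tableofcontents

\section{Introduction}

\subsection*{Robust Signal Detection}

A Gaussian mean can be detected long before it can be estimated \cite{IS}. The reason is a cancellation: the squared norm of the noise is large, but it is nearly deterministic and can be subtracted. A few outliers can destroy this cancellation, and estimating the mean robustly does not restore it. Robust detection therefore needs its own algorithms. When the mean is also known to lie in a set $K$, one wants to know how much of this information a fast robust test can use.

\subsection*{Kolmogorov Widths}

Li and Neykov \cite{LN1} answered this question for quadratically convex orthosymmetric (QCO) sets. Their test projects onto a subspace attaining a Kolmogorov width of $K$ and runs a robust $\chi^2$ test there. In \cite{LN2} they replace the width by a semidefinite relaxation, which makes the projection computable. Outside the QCO class a single projection can be far from optimal, as sparse vectors show. The paper \cite{LN2} closes by asking what efficient tests can achieve for general convex and non-convex sets. It also lists $\ell_p$ separation with $p>2$ and shifted null hypotheses as open.

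\subsection*{Low-Degree Polynomials}

For general sets the minimax rate is not expected to be attainable efficiently, even for sparse vectors \cite{BB}. The usual benchmark is instead the power of low-degree polynomials \cite{KWB}. This benchmark mainly supplies lower bounds, and matching algorithms are found one problem at a time. For robust testing the difficulty is greater, because a single outlier can change the value of a polynomial arbitrarily. We give one algorithm that meets the benchmark for all constraints.

\subsection{Problem Formulation and Our Contribution}

Let $\tilde Y_i=\mu+g_i$, $i\le N$, with independent $g_i\sim\mathcal N(0,I_d)$. In the \emph{strong $\epsilon$-contamination model}, an adversary who knows $\mu$, the sample and the test replaces at most $\epsilon N$ of these points, and we observe the result $Y_1,\dots,Y_N$. For an arbitrary set $T\subset\R^d$ we test
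\begin{equation}\label{eq:test}
H_0:\mu=0\qquad\text{against}\qquad H_1:\mu\in T .
\end{equation}
The adversary acts under both hypotheses. Throughout, $0\le\epsilon\le1/100$, $N\ge10^4$, and
\[
n=Nd,\qquad \be=\max\{\epsilon,N^{-1/2}\},\qquad
\tau^2=\frac{\be}{\sqrt N}=\max\Big\{\frac1N,\frac{\epsilon}{\sqrt N}\Big\}.
\]
We write $T^r=\{\theta+z:\theta\in T,\ \|z\|_2\le r\}$.

\begin{definition}[Overlap width]
For an even integer $D\ge2$, let
\[
\kappa_D(T)=\inf_\pi\big(\E\ip{\theta}{\theta'}^D\big)^{1/(2D)},
\]
where $\pi$ ranges over finitely supported distributions on $T$ and $\theta,\theta'\sim\pi$ are independent. Put $\kappa_D(\emptyset)=\infty$.
\end{definition}

Since $\E\ip\theta{\theta'}^D=\|\E\theta^{\otimes D}\|_F^2$, the number $\kappa_D(T)^D$ is the distance from $0$ to the convex hull of $\{\theta^{\otimes D}:\theta\in T\}$. Hence
\begin{equation}\label{eq:dual}
\kappa_D(T)^D=\max_{\|A\|_F\le1}\ \inf_{\theta\in T}\ip A{\theta^{\otimes D}} .
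\end{equation}

\begin{definition}[Degree-$D$ hardness]
Problem \eqref{eq:test} is \emph{degree-$D$ hard} if there is a law $\mathbb Q$ on $(\R^d)^N$ with two properties.
\begin{enumerate}
\item[(i)] Some prior on $T$ and some adversary produce data whose law is within total variation $e^{-\sqrt N/6}$ of $\mathbb Q$.
\item[(ii)] Every polynomial $f$ of degree at most $D$ satisfies $|\E_{\mathbb Q}f-\E_0f|\le\frac1{10}(\operatorname{Var}_0f)^{1/2}$, where the subscript $0$ refers to clean data with $\mu=0$.
\end{enumerate}
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $c\in(0,1/2]$ such that the following holds for every $T\subset\R^d$ and every even $D\ge2$.
\begin{enumerate}
\item[(a)] If $\kappa_D(T^{c\be})<c\tau$, then \eqref{eq:test} is degree-$D$ hard.
\item[(b)] For every $\eta\in(0,1)$ there is $C=C(D,\eta)\ge1$ with the following property. Let $\Lambda=Cn^\eta$. If $\kappa_D(T^{\Lambda\be})\ge\Lambda\tau$, then there is a test whose Type I and Type II errors are at most $1/n$, uniformly over $\mu\in T$ and all adversaries. Given a tensor $A$ attaining \eqref{eq:dual} for $T^{\Lambda\be}$, it runs in time $n^C$.
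\end{enumerate}
\end{theorem}

Part (a) is a short computation. Part (b) is the main contribution. Since $\kappa_D$ is homogeneous of degree one, the two parts match: either $T$ is degree-$D$ hard, or $(\Lambda/c)T$ is detectable in polynomial time.

\begin{corollary}\label{cor:radius}
Let $K$ be star-shaped about $0$, let $\|\cdot\|_\circ$ be any norm, and put
\[
T_\rho=\{\mu\in K:\|\mu\|_\circ\ge\rho\},\qquad
\rho_D=\inf\{\rho>0:\kappa_D(T_\rho^{c\be})\ge c\tau\}.
\]
The alternative $T_\rho$ is degree-$D$ hard for $\rho<\rho_D$. It is detectable as in Theorem~\ref{thm:main}(b) for $\rho>(\Lambda/c)\rho_D$.
\end{corollary}

\begin{proof}
The sets $T_\rho$ decrease with $\rho$, and $T_{t\rho}\subset tT_\rho$ for $t\ge1$. Take $t=\Lambda/c$.
\end{proof}

A shifted null $\mu_0$ in a convex set $K$ is covered by applying this to $K-\mu_0$. For every constraint, $\sqrt N$ outliers leave the threshold unchanged. Beyond that level the effective sample size is $\sqrt N/\epsilon$.

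Kolmogorov widths enter at degree two. Suppose every point of $K$ is within distance $\delta_j$ of a $j$-dimensional subspace with projection $\Pi$. For $\ell_2$ separation, the choice $A=\Pi/\sqrt j$ gives $\kappa_2(T_\rho^r)\ge j^{-1/4}(\rho-\delta_j-r)$. This recovers the rate $\be+\min_j(\delta_j+j^{1/4}\tau)$ of \cite{LN1,LN2}, with $n^\eta$ in place of their logarithmic factors.

\begin{remark}
The hardness in (a) concerns polynomials. It is evidence about general algorithms and not a proof, as the counterexample in \cite{Mao} shows. Part (b) rests on no conjecture, but it does not include the cost of finding $A$. In Section~\ref{sec:rates} the tensor is explicit. We count an eigendecomposition or a semidefinite program (SDP) of polynomial size as a polynomial-time operation, and we do not track numerical precision.
\end{remark}

\subsection{Related Work}

Robust mean testing without constraints was studied by Diakonikolas, Kane and Stewart \cite{DKS}, whose mean-cancelling mixture we use for part (a), and by Narayanan \cite{Nar}. Canonne et al.\ \cite{CHLLN} gave a near-optimal polynomial-time test and a low-degree lower bound. Their test controls a covariance matrix, a Gram matrix and its row sums, and ours keeps this outline. For sparse signals, see \cite{GC} for statistical limits, \cite{BDLS} for an efficient estimator based on a convex constraint on second moments, and \cite{BB} for hardness from a variant of planted clique. To our knowledge, no efficient robust test was known to match a lower bound for general constraints.

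The overlap $\ip\theta{\theta'}$ is the basic quantity in Ingster's lower bounds \cite{IS} and in their low-degree version \cite{KWB}. Abdalla, Paouris and Vershynin \cite{APV} optimize its $\psi_1$ norm over priors and obtain the clean minimax radius under regularity conditions. Hopkins et al.\ \cite{HKPRSS} convert sum-of-squares algorithms into low-degree spectral ones, whereas we convert polynomials into robust SDPs.

Several tools are borrowed. Lemma~\ref{lem:pencil} peels off one tensor factor at a time, as in the tensor-train decomposition \cite{Ose}. Large matrices that are linear in the data appear in the Kikuchi method \cite{WAM}. Row and column norms and the iterated matrix Khintchine inequality come from Haagerup and Pisier \cite{HP}. The seminorm in Section~\ref{sec:cert} is standard in real algebraic geometry \cite{Cim}. Sum-of-squares certificates for other properties of Gaussian samples are given in \cite{DHPT}.

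\subsection{Notation}

For matrices, $\|\cdot\|$ is the operator norm. The support function of a set $V$ is $h_V(u)=\sup_{x\in V}\ip xu$. In the proof of part (b), $D$ and $\eta$ are fixed, constants may depend on them, and
\[
\lambda=2n^\eta .
\]
All matrices have $n^{O(1)}$ rows and columns. We write $a\lesssim b$ if $a\le(\ln n)^{O(1)}b$, and $a\asymp b$ for equality up to constants. For a nonnegative random variable, $X\lesssim b$ means $\|X\|_{L^p}\le(p\ln n)^{O(1)}b$ for all $p\ge1$. Such bounds can be added, multiplied and applied conditionally. By Markov's inequality with $p\asymp\ln n$, any $n^{O(1)}$ of them hold simultaneously, in the deterministic sense, outside an event of probability $n^{-10}$.

\subsection{Organization}

Section~\ref{sec:spec} replaces the tensor $A$ by matrix-valued quadratic statistics. Section~\ref{sec:cert} constructs a semidefinite certificate for the sample covariance. Section~\ref{sec:test} gives the test, proves part (b) and derives explicit rates. Section~\ref{sec:disc} lists open problems. Appendix~\ref{app:theory} describes the exhaustive test used to exhibit gaps, and Appendix~\ref{app:proofs} contains the remaining proofs, including that of part (a).

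\section{Spectral Approximations}\label{sec:spec}

\subsection{Matrix Pencils and Their Scales}

\begin{definition}[Pencil]
A \emph{pencil} is a matrix-valued linear map $B(u)=\sum_au_aB_a$. Its row and column norms are
\[
\row(B)=\Big\|\sum_aB_aB_a\T\Big\|^{1/2},\qquad \col(B)=\Big\|\sum_aB_a\T B_a\Big\|^{1/2}.
\]
These are the operator norms of the $B_a$ placed side by side and stacked, respectively. The pencil has \emph{scale} $m\ge1$ if $\row(B)\le m^{-1/4}$ and $\col(B)\le m^{1/4}$.
\end{definition}

The model example is the column vector $B(u)=m^{-1/4}\Pi u$, where $\Pi$ is a projection of rank $m$. Thus the scale plays the role of the dimension in a Kolmogorov width. Each pencil below comes with a designated scale, which is at most $n^{O(1)}$.

We have $\|B(u)\|\le\row(B)\|u\|_2$. If $B$ has scale $m\le m'$, then $(m/m')^{1/4}B$ has scale $m'$. A block-diagonal sum of pencils of scale $m$ has scale $m$. The matrix Khintchine inequality \cite[Theorem 1.5]{Tropp} states that, for standard Gaussian $g$ and $M_1\times M_2$ coefficients,
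\[
\mathbb P(\|B(g)\|\ge t)\le(M_1+M_2)\exp\big(-t^2/(2\max\{\row(B),\col(B)\}^2)\big).
\]
In our notation,
\begin{equation}\label{eq:khin}
\|B(g)\|\lesssim\max\{\row(B),\col(B)\}.
\end{equation}

\begin{lemma}\label{lem:pencil}
From $A\in(\R^d)^{\otimes D}$ with $\|A\|_F\le1$ one can compute $(\ln n)^{O(1)}$ pencils $B$, each with a scale, such that
\[
|\ip A{u^{\otimes D}}|^{1/D}\lesssim\max_B\|B(u)\|\qquad\text{for all }u\in\R^d .
\]
\end{lemma}

\begin{proof}
We show by induction on $j\le D$ that every nonzero orthogonal projection $\Pi$ on $(\R^d)^{\otimes j}$ has such a family with
\[
\|\Pi u^{\otimes j}\|_2\lesssim(\operatorname{rank}\Pi)^{1/4}\max_B\|B(u)\|^j .
\]
The lemma is the case where $\Pi$ projects onto the span of $A$. The case $j=0$ is trivial.

Let $F(u)$ be the map $w\mapsto\Pi(u\otimes w)$. Then $\sum_aF_aF_a\T=\Pi$, and $S=\sum_aF_a\T F_a$ has trace $\operatorname{rank}\Pi$ and norm at most $d$. Split the spectrum of $S$ into $[0,d^{-D}]$ and $O(\ln n)$ intervals of the form $(t/2,t]$. Let $\Pi_t$ be the spectral projection of the interval with right endpoint $t$, omitting those that vanish. In all cases $t\operatorname{rank}\Pi_t\le2\operatorname{rank}\Pi$.

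The pencil $B_t(u)=t^{-1/4}F(u)\Pi_t$ has $\row(B_t)\le t^{-1/4}$ and $\col(B_t)\le t^{1/4}$. So it has scale $t$ if $t\ge1$, and its transpose has scale $1/t$ otherwise. Finally,
\[
\|\Pi u^{\otimes j}\|_2\le\sum_tt^{1/4}\|B_t(u)\|\,\|\Pi_tu^{\otimes(j-1)}\|_2 .
\]
Apply the induction hypothesis to each $\Pi_t$.
\end{proof}

\subsection{Matrix-Valued Quadratic Statistics}

In the model example $\|B(g)\|^2$ is about $\sqrt m$, but $B(g)\T B(g')$ is of order one for independent $g,g'$. This is the $\chi^2$ cancellation, and it fails for general pencils.

\begin{example}
On $\R^m$, let $B(u)w=m^{-1/4}(u\otimes w+w\otimes u)/2$. This pencil has scale $m$, and $B(g)\T B(g')=(\ip g{g'}I+g'g\T)/(2\sqrt m)$ has norm of order $\sqrt m$.
\end{example}

The offending term is a product of two smaller pencils in reversed order. We show that this is the only obstruction.

\begin{definition}[Form]
A \emph{form} is a matrix-valued bilinear map $Q(u,v)=\sum_{a,b}u_av_bQ_{ab}$ with $Q(u,v)\T=Q(v,u)$. Writing $[\,\cdot\,]_{a,b}$ for a block matrix with block row $a$ and block column $b$, put
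\[
|Q|_0=\Big\|\sum_{a,b}Q_{ab}Q_{ab}\T\Big\|^{1/2},\qquad
|Q|_1=\big\|[Q_{ab}]_{a,b}\big\|,\qquad |Q|_2=\big\|[Q_{ba}]_{a,b}\big\| .
\]
The form has \emph{scale} $m\ge1$ if $|Q|_0\lesssim1$, $|Q|_1\lesssim m^{-1/2}$ and $|Q|_2\lesssim m^{1/2}$.
\end{definition}

\begin{lemma}\label{lem:children}
Let $B$ be a pencil of scale $m$ with $M$ columns. One can compute $O(\ln n)$ pencils $B'$, called its \emph{children}, and signs $\sigma_{B'}$ with the following properties. Each child has a scale $m'<m$ and at most $M/m'$ columns. For every $\ell\in[1,m]$, the form
\begin{equation}\label{eq:QB}
Q_{B,\ell}(u,v)=B(u)\T B(v)-\sum_{B':\,m'\ge\ell}2\sigma_{B'}\,B'(v)B'(u)\T
\end{equation}
has scale $\ell$.
\end{lemma}

\begin{proof}
For any pencil $P$, the form $Q(u,v)=P(u)\T P(v)$ satisfies
\begin{equation}\label{eq:gram}
|Q|_0\le\row(P)\col(P),\qquad |Q|_1=\row(P)^2,\qquad |Q|_2\le\col(P)^2 .
\end{equation}
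The first two relations are immediate. The third follows by applying Cauchy--Schwarz to $\sum_{a,b}\ip{P_bv_a}{P_aw_b}$.

Consider the symmetric matrix $H=[B_b\T B_a]_{a,b}$. We have $\|H\|\le\sqrt m$ and
\[
\sum_a(H^2)_{aa}=\sum_{a,b}B_b\T B_aB_a\T B_b\preceq I_M .
\]
For $t=1,2,4,\dots$ and $\sigma=\pm1$, let $H'\succeq0$ be the part of $\sigma H$ with eigenvalues in $(t,2t]$. If $H'\ne0$, factor it as $H'_{ab}=2B'_a(B'_b)\T$ with $\operatorname{rank}H'$ columns, and set $\sigma_{B'}=\sigma$. Since $H'\preceq H^2/t$,
\[
\row(B')^2=\tfrac12\Big\|\sum_aH'_{aa}\Big\|\le\frac1t,\qquad
\col(B')^2=\tfrac12\|H'\|\le t,\qquad
\operatorname{rank}H'\le\frac{\operatorname{tr}H^2}{t^2}\le\frac M{t^2}.
\]
Thus $B'$ has scale $m'=t^2<m$ and the stated number of columns.

The matrix defining $|Q_{B,\ell}|_2$ is $H$ with the spectral bands $t\ge\sqrt\ell$ removed, so $|Q_{B,\ell}|_2\le2\sqrt\ell$. Exchanging the arguments of a form exchanges $|\cdot|_1$ and $|\cdot|_2$. By \eqref{eq:gram} with $P=(B')\T$, the form $B'(v)B'(u)\T$ therefore has $|\cdot|_1\le1/t$ and $|\cdot|_0\le1$. Summing gives $|Q_{B,\ell}|_1\le m^{-1/2}+8\ell^{-1/2}$ and $|Q_{B,\ell}|_0\lesssim1$.
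\end{proof}

The next lemma follows by applying \eqref{eq:khin} twice. Its proof is in Appendix~\ref{app:chaos}.

\begin{lemma}\label{lem:chaos}
Let $Q$ be a form of scale $m$, and let $g_i,g'_j$ be independent standard Gaussian vectors.
\begin{enumerate}
\item[(i)] $\|Q(g_1,g'_1)\|\lesssim\sqrt m$.
\item[(ii)] If $m=N$, then $\|[Q(g_i,g'_j)]_{i,j\le N}\|\lesssim\sqrt N$.
\item[(iii)] If $P$ is a pencil of scale $m$, then the random pencil $\tilde B(u)=\sum_cP_c\otimes Q(u,g'_c)\T$ satisfies $\row(\tilde B)\lesssim m^{-1/4}$ and $\col(\tilde B)\lesssim m^{1/4}$.
\end{enumerate}
\end{lemma}

We now fix the family $\mathcal F$ used by the test. Start with the pencils of Lemma~\ref{lem:pencil}, and multiply any of scale $m<\lambda$ by $(m/\lambda)^{1/4}$, so that it has scale $\lambda$. Then repeatedly add all children of scale at least $\lambda$. The number of columns drops by a factor $\lambda$ in each generation, so there are $O(1)$ generations. Hence $|\mathcal F|\lesssim1$, all scales in $\mathcal F$ are at least $\lambda$, and
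\begin{equation}\label{eq:family}
|\ip A{u^{\otimes D}}|^{1/D}\lesssim\lambda^{1/4}\max_{B\in\mathcal F}\|B(u)\| .
\end{equation}

\section{A Semidefinite Certificate for the Sample Covariance}\label{sec:cert}

\subsection{Statement}

The adversary can imitate a shift of $\mu$ of length about $\epsilon$. The test must discount one common shift for all pencils, and treating the pencils separately would give a different shift for each. By duality, we need to control the sample covariance on a sum of sets of different scales, including points where the summands nearly cancel.

For a pencil $P$, let $V(P)=\{x:\ip xu\le\|P(u)\|\text{ for all }u\}$, so that $h_{V(P)}(u)=\|P(u)\|$. If $P$ has scale $m$, then $V(P)$ lies in the ball of radius $m^{-1/4}$.

\begin{theorem}\label{thm:cert}
Let $P_1,\dots,P_J$ be pencils on $\R^d$ of scales $\lambda\le m_1<\dots<m_J\le N$, with $J=O(1)$, and let
\begin{equation}\label{eq:V}
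V=\big\{x\in V(P_1)+\dots+V(P_J):\ \|x\|_2\le m_J^{-1/4}\big\}.
\end{equation}
There is a convex set $\mathcal Z_V$ of symmetric matrices, described by an SDP of size $n^{O(1)}$, such that
\begin{enumerate}
\item[(i)] $|x\T Zx|\lesssim\sqrt N$ for all $x\in V$ and $Z\in\mathcal Z_V$;
\item[(ii)] $\sum_{i\le N}g_ig_i\T-NI\in\mathcal Z_V$ with probability at least $1-n^{-10}$.
\end{enumerate}
\end{theorem}

\subsection{Certified Norms}

Points of $V(P)$ have the form $(\operatorname{tr}X\T P_a)_a$, where $X$ has nuclear norm at most one. Replace each $P_j$ by $P_j\otimes I$ with a large enough identity matrix, which changes neither its scale nor $V(P_j)$. The singular value decomposition of $X$ then shows that every point of $V(P_j)$ is
\[
x_j=(p_j\T P_{j,a}\,q_j)_{a\le d}\qquad\text{with }\|p_j\|_2,\|q_j\|_2\le1 .
\]
Regard $p_j,q_j$ as indeterminates, and put $x_{\le j}=x_1+\dots+x_j$ and $x_{<j}=x_{\le j-1}$. Our \emph{axioms} are the polynomials
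\[
1-\|p_j\|_2^2,\quad 1-\|q_j\|_2^2\quad(j\le J),\qquad\qquad J^2m_{j+1}^{-1/2}-\|x_{\le j}\|_2^2\quad(1\le j<J).
\]
Every $x\in V$ is the value of $x_{\le J}$ at a point where all axioms are nonnegative, because $x_{\le j}=x-\sum_{i>j}x_i$.

Let $\Sigma_r$ be the cone of finite sums $\sum h\,S\T S$, where each $h$ is $1$ or an axiom and each $S$ is a matrix polynomial of degree at most $r$. For a matrix polynomial $F$, define
\[
\cn F=\inf\Big\{t>0:\begin{pmatrix}tI&F\\F\T&tI\end{pmatrix}\in\Sigma_r\Big\}.
\]
For fixed $r$ this is a seminorm, possibly infinite, and it is invariant under transposition. It is at most $\|F\|$ when $F$ is constant. After increasing $r$ on the left by an amount depending only on the degrees involved, we have
\begin{equation}\label{eq:cstar}
\cn{FG}\le\cn F\cn G,\qquad \cn F^2\le\cn{F\T F}.
\end{equation}
To see this, note that the block matrix is congruent to $\operatorname{diag}(tI,\,tI-F\T F/t)$ through a polynomial matrix with polynomial inverse. Up to an increase of $r$, its membership in $\Sigma_r$ is thus equivalent to that of $t^2I-F\T F$. The first inequality follows from
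\[
s^2t^2I-G\T F\T FG=G\T(s^2I-F\T F)G+s^2(t^2I-G\T G).
\]
The second follows by multiplying the block matrix of $F\T F$ by $(I,-I)$ on the left and its transpose on the right. We apply these rules to bounded depth, so $r=O(1)$ and we suppress it.

The axioms give $\cn{p_j\otimes I}\le1$ and $\cn{q_j\otimes I}\le1$. Hence, for any matrix polynomials $F_c$,
\begin{equation}\label{eq:lift}
\Big\|\sum_cx_{j,c}F_c\Big\|_\Sigma\le\min\Big\{\Big\|\sum_cP_{j,c}\otimes F_c\Big\|_\Sigma,\ \Big\|\sum_cP_{j,c}\T\otimes F_c\Big\|_\Sigma\Big\}.
\end{equation}

We also use Gaussian decoupling. Let $\Gamma,\Gamma'$ be independent standard Gaussian matrices and let $\Psi$ be bilinear. Then $\Psi(\Gamma,\Gamma)-\E\Psi(\Gamma,\Gamma)=\E[\Psi(\Gamma+\Gamma',\Gamma-\Gamma')\mid\Gamma]$. Since $\Gamma+\Gamma'$ and $\Gamma-\Gamma'$ are independent, Jensen's inequality gives
\begin{equation}\label{eq:dec}
\cn{\Psi(\Gamma,\Gamma')}\lesssim1\quad\Longrightarrow\quad\cn{\Psi(\Gamma,\Gamma)-\E\Psi(\Gamma,\Gamma)}\lesssim1 .
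\end{equation}

\subsection{Induction over the Scales}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Let $\Gamma,\Gamma'$ be independent standard Gaussian $d'\times d$ matrices, with $d'=n^{O(1)}$. For a form $Q$ on $\R^{d'}$, write $Q[j]=Q(\Gamma x_{\le j},\Gamma'x_{\le j})$. We prove two statements, uniformly over pencils and forms of any given polynomial size.
\begin{enumerate}
\item[($\mathrm I_j$)] For $0\le j<J$: every pencil $B$ on $\R^{d'}$ of scale $m\in[m_j,m_{j+1}]$ has $\cn{B(\Gamma x_{\le j})}\lesssim1$.
\item[($\mathrm{II}_j$)] For $1\le j\le J$: every form $Q$ of scale $m_j$ has $\cn{Q[j]-Q[j-1]}\lesssim1$.
\end{enumerate}
Here $m_0=1$, and ($\mathrm I_0$) is trivial because $x_{\le0}=0$.

\medskip\noindent\textbf{($\mathrm I_{j-1}$) implies ($\mathrm{II}_j$).} We have
\[
Q[j]-Q[j-1]=Q(\Gamma x_j,\Gamma'x_j)+Q(\Gamma x_{<j},\Gamma'x_j)+Q(\Gamma'x_{<j},\Gamma x_j)\T .
\]
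The norms of the last two terms have the same distribution. Let $\tilde B$ be the pencil of Lemma~\ref{lem:chaos}(iii) built from $P_j$ and the columns of $\Gamma'$. It is independent of $\Gamma$, and it has scale $m_j$ after division by a random factor $\lesssim1$. By \eqref{eq:lift},
\[
\cn{Q(u,\Gamma'x_j)}\le\cn{\tilde B(u)}
\]
for every polynomial vector $u$. Condition on $\Gamma'$. Then $\cn{\tilde B(\Gamma x_{<j})}\lesssim1$ by ($\mathrm I_{j-1}$). Moreover, by \eqref{eq:lift} and \eqref{eq:khin},
\[
\cn{\tilde B(\Gamma x_j)}\le\Big\|\sum_{a,c}\Gamma_{ac}\,P_{j,c}\T\otimes\tilde B_a\Big\|
\lesssim\max\{\col(P_j)\row(\tilde B),\ \row(P_j)\col(\tilde B)\}\lesssim1 .
\]

\medskip\noindent\textbf{($\mathrm{II}_i$) for $i\le j$ and ($\mathrm I_i$) for $i<j$ imply ($\mathrm I_j$).} We use an inner induction on $\lfloor\log_\lambda M\rfloor=O(1)$, where $M$ is the number of columns of $B$. For a child $B'$ of scale $m'\ge m_1$, let $i(B')$ be the largest $i\le j$ with $m_i\le m'$. Telescope over $i$ and apply \eqref{eq:QB} with $\ell=m_i$ to the $i$-th increment. This gives
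\begin{align*}
B(\Gamma x_{\le j})\T B(\Gamma'x_{\le j})
&=\sum_{i=1}^j\big(Q_{B,m_i}[i]-Q_{B,m_i}[i-1]\big)\\
&\quad+\sum_{B':\,m'\ge m_1}2\sigma_{B'}\,B'(\Gamma'x_{\le i(B')})\,B'(\Gamma x_{\le i(B')})\T .
\end{align*}
The first sum has norm $\lesssim1$ by Lemma~\ref{lem:children} and ($\mathrm{II}_i$). A child in the second sum has scale in $[m_{i(B')},m_{i(B')+1}]$ and at most $M/\lambda$ columns. In particular there is none if $M<\lambda$. Its two factors have norm $\lesssim1$, by ($\mathrm I_{i(B')}$) if $i(B')<j$ and by the inner induction otherwise. So the left side has norm $\lesssim1$.

The expectation of $B(\Gamma x_{\le j})\T B(\Gamma x_{\le j})$ is $\|x_{\le j}\|_2^2\sum_aB_a\T B_a$. By the last axiom, its norm is at most $J^2m_{j+1}^{-1/2}m^{1/2}\le J^2$. Now \eqref{eq:dec} and \eqref{eq:cstar} give ($\mathrm I_j$).

Both inductions have bounded depth, so sizes remain $n^{O(1)}$ and $r=O(1)$.

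\medskip\noindent\textbf{Conclusion.} Let $\Gamma$ have rows $g_1\T,\dots,g_N\T$. The scalar form $Q(u,v)=\ip uv/\sqrt N$ on $\R^N$ has $|Q|_0=1$ and $|Q|_1=|Q|_2=N^{-1/2}$, so it has scale $m_j$ for every $j$. Summing ($\mathrm{II}_j$) and applying \eqref{eq:dec} gives
\[
\cn{x_{\le J}\T(\Gamma\T\Gamma-NI)\,x_{\le J}}\lesssim\sqrt N .
\]
Take $\mathcal Z_V=\{Z:L\sqrt N\pm x_{\le J}\T Zx_{\le J}\in\Sigma_r\}$, with $L$ a large power of $\ln n$. Then (ii) holds, and (i) follows by evaluation. There are $n^{O(1)}$ indeterminates and $r=O(1)$, so membership is an SDP of size $n^{O(1)}$.
\end{proof}

\section{Testing Procedures}\label{sec:test}

We prove the following statement, which does not mention $T$.

\begin{theorem}\label{thm:alg}
Given $A$ with $\|A\|_F\le1$, there is a test running in time $n^{O(1)}$ such that, for each $\mu\in\R^d$ and each adversary, the following hold with probability at least $1-1/n$.
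\begin{enumerate}
\item[(i)] If $\mu=0$, the test accepts.
\item[(ii)] If the test accepts, there is $z$ with $\|z\|_2\lesssim\be$ and $|\ip A{(\mu-z)^{\otimes D}}|^{1/D}\lesssim\sqrt\lambda\,\tau$.
\end{enumerate}
\end{theorem}

This implies Theorem~\ref{thm:main}(b). Indeed, for $C$ large, acceptance with $\mu\in T$ would give a point $u\in T^{\Lambda\be}$ with $\ip A{u^{\otimes D}}<(\Lambda\tau)^D$, contrary to the choice of $A$.

\subsection{A Simple Case}

We first describe the idea for clean data. Let $\bar Y,\bar Y'$ be the means of two halves of the sample. The matrix $Q_{B,\lambda}(\bar Y,\bar Y')$ is unbiased for $Q_{B,\lambda}(\mu,\mu)$, and under $H_0$ its norm is $\lesssim\sqrt\lambda/N$. If $Q_{B,\lambda}(\mu,\mu)$ is small for all $B\in\mathcal F$, then \eqref{eq:QB} shows, starting from the last generation, that every $\|B(\mu)\|$ is small. Then \eqref{eq:family} applies.

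With contamination there are three regimes. At scales below $\be^2N$ it suffices to estimate $B(\mu)$ robustly, up to the common shift. At larger scales the estimation error $m^{1/4}/\sqrt N$ exceeds $\tau$, so the $\chi^2$ cancellation must be protected. At scales above $N$ the sample covariance is too noisy to expose the outliers, and we use a Gram matrix instead.

\subsection{Robust Testing}

Let $k=\lceil\be N\rceil$, and split the data into equal halves $(Y_i)$ and $(Y'_j)$, discarding a point if necessary. In this subsection $N$ denotes the size of one half. At most $k$ points are corrupted, and
\[
\sqrt N\le k\le N/18,\qquad \be\asymp k/N,\qquad N^2\tau^2\asymp k\sqrt N .
\]
Define
\[
m_*=k^2/N,\qquad \Delta=k\sqrt{\lambda N},\qquad \mathcal A=\Big\{a\in[0,1]^N:\sum_ia_i\le9k\Big\}.
\]
Write $Y(a)=\sum_ia_iY_i$, $g(a)=\sum_ia_ig_i$ and $\xi=g(\one)$, with primes for the second half. A \emph{weight vector} is a $w\in[0,1]^N$ with $\sum_i(1-w_i)\le k$.

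\subsubsection{Polynomial-Time Algorithm}

Call a pencil of $\mathcal F$ \emph{low}, \emph{middle} or \emph{high} if its scale satisfies $m<m_*$, $m_*\le m<N$ or $m\ge N$, respectively.

\medskip\noindent\textbf{Directions.} Let $m_1<\dots<m_J=m_*$ be the numbers $m_*\lambda^{-i}$, $i\ge0$, that are at least $\lambda$. Assign each low pencil $B$ of scale $m$ to the least $m_j\ge m$, so that $m_j\le\lambda m$. Let $P_j$ be the block-diagonal sum of the pencils $(m/m_j)^{1/4}B$ assigned to $m_j$, or zero if there is none. Let $V_*$ be the resulting set \eqref{eq:V}. If there are no low pencils, omit $V_*$ and Step 3 below.

Let $\mathcal V$ consist of $V_*$ and the sets $V(P)$ for all low and middle $P\in\mathcal F$. Theorem~\ref{thm:cert} applies to each of them. For $V\in\mathcal V$ with largest scale $m$, put
\[
\gamma_V=\sqrt N+k/\sqrt m ,
\]
and write $\gamma_P=\gamma_{V(P)}$. Then $\gamma_{V_*}=2\sqrt N$. Also $\gamma_P\asymp\sqrt N$ for middle $P$, and $\gamma_P\asymp k/\sqrt m$ for low $P$.

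\medskip\noindent\textbf{Forms.} For each middle or high $B$ let $Q=Q_{B,\lambda}$. We suppress the dependence on $B$. The right side of \eqref{eq:QB} is a sum of terms $Q^P$, where $P$ is $B$ or one of its children. Group these by the class of $P$:
\[
Q=\Qlo+\Qmid+\Qhi,\qquad F=\Qmid+\Qhi=Q_{B,\max\{\lambda,m_*\}} .
\]
The form $\Qhi$ is zero if $B$ is middle, and equals $Q_{B,\max\{\lambda,N\}}$ if $B$ is high. In both cases $\Qhi/\sqrt\lambda$ has scale $N$.

\medskip\noindent\textbf{Admissible row sums.} Let $L_1$ be a large power of $\ln n$, and let $L_2$ be a still larger one. For a random vector $y$ put
\[
\|y\|_P^2=\max\big\{\|\E P(y)\T P(y)\|,\ \|\E P(y)P(y)\T\|\big\}.
\]
Let $\mathcal R$ be the set of sequences of matrices
\begin{equation}\label{eq:R}
R_i=U_i+W_i+\sum_{P\text{ low or middle}}\E\big[\omega_i\,Q^P(Y_i,y_P)\big],\qquad i\le N,
\end{equation}
where $U_i,W_i$ are matrices and $(\omega,(y_P)_P)$ is an auxiliary random vector, subject to
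\[
\|U_i\|\le L_2\sqrt{\lambda N},\qquad
\Big\|\sum_iW_i\T W_i\Big\|\le L_2k\lambda N,\qquad
\E\omega_i^2\le1,\qquad
\|y_P\|_P^2\le\frac{L_2kN}{\gamma_P}.
\]
The expectations are over the auxiliary vector only. They are linear in its second moment matrix, so $\mathcal R$ is described by an SDP. Define $\mathcal R'$ in the same way from the second half.

\medskip\noindent\textbf{The test.} Steps 1 and 2 replace some observations by zero. Later steps, including the sets $\mathcal R$ and $\mathcal R'$, use the modified data.
\begin{enumerate}
\item For each half, find a weight vector $w$ and matrices $Z_V\in\mathcal Z_V$ with
\[
\sum_iw_iY_iY_i\T\preceq NI+Z_V\qquad\text{for all }V\in\mathcal V .
\]
Reject if this is impossible. Otherwise set $Y_i=0$ whenever $w_i<1/2$.

\item Give each observation a budget of $1$. While some high $B$ has $\|G\|>L_1\sqrt{\lambda N}$, where $G=[\Qhi(Y_i,Y'_j)]_{i,j}$, do the following. Take a top unit eigenvector $\psi$ of $\left(\begin{smallmatrix}0&G\\G\T&0\end{smallmatrix}\right)$, which has one block $\psi_i$ for each observation in either half. Subtract $t\|\psi_i\|_2^2$ from each budget, with the largest $t$ that keeps all budgets nonnegative. Set to zero each observation whose budget is exhausted. Reject if more than $5k$ budgets are exhausted.

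\item Put $s=Y(\one)$ and $s'=Y'(\one)$. Reject if $h_{V_*}(s)>L_2N\tau$.

\item With the same sums $s,s'$, for each middle or high $B$, reject unless there are weight vectors $w,w'$ with
\begin{gather}
\big(w_iF(Y_i,s')\big)_i\in\mathcal R,\qquad \big(w'_jF(Y'_j,s)\big)_j\in\mathcal R',\label{eq:rows}\\
\big\|F(Y(w),s')+F(s,Y'(w'))-F(s,s')\big\|\le L_2\Delta .\label{eq:stat}
\end{gather}
\end{enumerate}
The test accepts if no step rejects. Steps 1, 3 and 4 are SDPs of polynomial size. In Step 2 a zero observation has $\psi_i=0$, so each round exhausts a new budget. The running time is therefore $n^{O(1)}$.

\subsubsection{Regularity of the Data}

The following standard estimate is proved in Appendix~\ref{app:res}.

\begin{lemma}\label{lem:res}
Let $V=-V$ lie in the ball of radius $r$, with $\E h_V(g_1)\le\nu$. Then $h_V(\xi)\lesssim\sqrt N(\nu+r)$ and
\[
\sup_{a\in\mathcal A,\ x\in V}\ \sum_ia_i\ip{g_i}x^2\lesssim kr^2+\nu^2 .
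\]
\end{lemma}

A set $V\in\mathcal V$ with largest scale $m$ has $r\le m^{-1/4}$ and, by \eqref{eq:khin}, $\nu\lesssim m^{1/4}$. By Theorem~\ref{thm:cert} and Lemmas~\ref{lem:chaos} and~\ref{lem:res}, the following hold with probability at least $1-1/(2n)$, for all $V\in\mathcal V$, $x\in V$, $a\in\mathcal A$ and all middle or high $B$:
\begin{gather}
\sum_ig_ig_i\T-NI\in\mathcal Z_V,\qquad h_V(\xi)^2\lesssim N\sqrt m,\qquad \sum_ia_i\ip{g_i}x^2\lesssim\gamma_V,\label{eq:E1}\\
\max_i\|Q(g_i,\xi')\|\lesssim\sqrt{\lambda N},\qquad
\big\|[\Qhi(g_i,g'_j)]_{i,j}\big\|\le\tfrac12L_1\sqrt{\lambda N},\qquad
\|F(\xi,\xi')\|\lesssim\Delta .\label{eq:E2}
\end{gather}
The last bound uses $N\max\{\lambda,m_*\}^{1/2}\le\Delta$. We include in this event the same statements with the halves exchanged, and we work on it from now on. It depends only on the noise.

\begin{lemma}\label{lem:reg}
Suppose Steps 1 and 2 do not reject. Let $S,S'$ be the indices in the two halves that are corrupted or were set to zero. Then $|S|,|S'|\le8k$. Whatever $\mu$ is, the following hold for all $a,a'\in\mathcal A$, and also with the halves exchanged.
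\begin{enumerate}
\item[(i)] $\sum_ia_i\ip{Y_i}x^2\lesssim\gamma_V$ for $x\in V\in\mathcal V$. Consequently $h_V(Y(a))^2\lesssim k\gamma_V$.
\item[(ii)] $\|F(Y(a),Y'(a'))\|\lesssim\Delta$.
\item[(iii)] $\|F(\xi-g(a),\,\xi'-g'(a'))\|\lesssim\Delta$.
\item[(iv)] $\|\sum_{i\in S}R_i\|\lesssim\Delta$ for every $(R_i)\in\mathcal R$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each half, Step 1 sets at most $2k$ points to zero and Step 2 at most $5k$.

(i) Let $\mathcal C$ be the set of corrupted indices and $w$ the weights of Step 1. Define $b\in\mathcal A$ by $b_i=1$ on $\mathcal C$ and $b_i=1-w_i$ elsewhere. Put $t=\ip\mu x$. Before the data are modified,
\begin{align*}
\sum_iw_i\ip{Y_i}x^2-\sum_i\ip{g_i}x^2
&=\sum_{i\in\mathcal C}w_i\ip{Y_i}x^2+\Big(N-\sum_ib_i\Big)t^2\\
&\quad+2t\ip{\xi-g(b)}x-\sum_ib_i\ip{g_i}x^2 .
\end{align*}
The left side is $\lesssim\sqrt N$ by Step 1, \eqref{eq:E1} and Theorem~\ref{thm:cert}(i). By \eqref{eq:E1}, the last sum is $\lesssim\gamma_V$ and $\ip{\xi-g(b)}x^2\lesssim N\gamma_V$. Completing the square in $t$ gives
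\[
\sum_{i\in\mathcal C}w_i\ip{Y_i}x^2+Nt^2\lesssim\gamma_V .
\]
A corrupted point that survives has $w_i\ge1/2$, and an uncorrupted one has $\ip{Y_i}x^2\le2t^2+2\ip{g_i}x^2$. This proves the first claim. The second follows by Cauchy--Schwarz.

(ii) By Step 2, $\Qhi$ contributes at most $L_1\sqrt{\lambda N}\|a\|_2\|a'\|_2\lesssim\Delta$. By (i), each middle term contributes at most $2\|P(Y(a))\|\,\|P(Y'(a'))\|\lesssim k\sqrt N$.

(iii) The argument for (ii), with \eqref{eq:E1} and \eqref{eq:E2}, bounds $F(g(a),g'(a'))$. The term $F(\xi,\xi')$ is bounded in \eqref{eq:E2}. For a cross term write $F=Q-\Qlo$. We have $\|Q(g(a),\xi')\|\lesssim k\sqrt{\lambda N}$, and each low term of scale $m$ is at most
\[
2\|P(g(a))\|\,\|P(\xi')\|\lesssim(k\gamma_P)^{1/2}(N\sqrt m)^{1/2}\asymp k\sqrt N .
\]

(iv) The $U_i$ contribute $\lesssim\Delta$ by the triangle inequality, and the $W_i$ do so by Cauchy--Schwarz. Put $f=\sum_{i\in S}\omega_iY_i$. By (i), $\|P(f)\|^2\lesssim\gamma_P\sum_{i\in S}\omega_i^2$ for every value of $\omega$, so $\|f\|_P^2\lesssim k\gamma_P$. Therefore $\|\E Q^P(f,y_P)\|\le2\|f\|_P\|y_P\|_P\lesssim k\sqrt N$.
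\end{proof}

We have $s=(N-|S|)\mu+\xi-g(\one_S)+Y(\one_S)$, and both $N\sqrt{m_*}$ and $k\gamma_{V_*}$ are of order $N^2\tau^2$. Hence \eqref{eq:E1} and part (i) give
\begin{equation}\label{eq:mean}
h_{V_*}\big(s-(N-|S|)\mu\big)\lesssim N\tau .
\end{equation}

\subsubsection{Proof of Theorem \ref{thm:alg}}

\noindent\textbf{Acceptance under $H_0$.} Step 1 is feasible: take $w$ to be the indicator of the uncorrupted points and $Z_V=\sum_ig_ig_i\T-NI$.

In a round of Step 2, split $\psi=\psi_{\rm good}+\psi_{\rm bad}$ according to whether a point is corrupted. By \eqref{eq:E2}, the principal submatrix on the uncorrupted points has norm at most $\|G\|/2$. The eigenvalue equation gives
\[
\|G\|\,\|\psi_{\rm good}\|_2\le\tfrac12\|G\|\,\|\psi_{\rm good}\|_2+\|G\|\,\|\psi_{\rm bad}\|_2 ,
\]
so $\|\psi_{\rm bad}\|_2^2\ge1/5$. The corrupted points hold a total budget of at most $k$. Hence at most $5k$ is subtracted in all, and Step 2 does not reject. Step 3 does not reject by \eqref{eq:mean}.

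In Step 4 take $w=\one-\one_S$ and $w'=\one-\one_{S'}$. The matrix in \eqref{eq:stat} equals
\[
F\big(\xi-g(\one_S),\,\xi'-g'(\one_{S'})\big)-F\big(Y(\one_S),Y'(\one_{S'})\big),
\]
which has norm $\lesssim\Delta$ by Lemma~\ref{lem:reg}. For \eqref{eq:rows}, write $s'=\xi'+e'$ with $e'=Y'(\one_{S'})-g'(\one_{S'})$. For $i\notin S$ we have $Y_i=g_i$ and
\[
F(g_i,s')=Q(g_i,\xi')+\Qhi(g_i,e')+\Qmid(g_i,e')+\Qlo(g_i,-\xi') .
\]
This is a representation \eqref{eq:R} with a deterministic auxiliary vector and $\omega=w$, as follows.
\begin{itemize}
\item Take $U_i=w_iQ(g_i,\xi')$, which is bounded by \eqref{eq:E2}.
\item Take $W_i=w_i\Qhi(Y_i,Y'(\one_{S'}))-w_i\Qhi(g_i,g'(\one_{S'}))$. By Step 2 and \eqref{eq:E2}, the stacked $W_i$ have norm $\lesssim\sqrt{\lambda N}\sqrt k$.
\item For middle $P$ take $y_P=e'$. Then $\|P(e')\|^2\lesssim k\gamma_P\asymp kN/\gamma_P$.
\item For low $P$ take $y_P=-\xi'$. Then $\|P(\xi')\|^2\lesssim N\sqrt m\asymp kN/\gamma_P$.
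\end{itemize}
None of these estimates involves $L_2$, so the constraints hold when $L_2$ is large. The second half is symmetric, and the test accepts.

\medskip\noindent\textbf{Consequences of acceptance: middle and high pencils.} Fix such a $B$, and let $w,w'$ be feasible in Step 4. Define $a\in\mathcal A$ by $a_i=1$ on $S$ and $a_i=1-w_i$ elsewhere. Put
\[
u=\sum_{i\notin S}w_iY_i=N_a\mu+\xi-g(a),\qquad N_a=N-\sum_ia_i\ge N/2,
\]
and define $a',u'$ likewise. By \eqref{eq:rows} and Lemma~\ref{lem:reg}(iv), replacing $Y(w),Y'(w')$ by $u,u'$ changes the matrix in \eqref{eq:stat} by $\lesssim\Delta$. Since $s=u+Y(a)$,
\[
F(u,s')+F(s,u')-F(s,s')=F(u,u')-F(Y(a),Y'(a')) .
\]
Lemma~\ref{lem:reg}(ii) now gives $\|F(u,u')\|\lesssim\Delta$.

Let $\beta=\|B(\mu)\|$, and let $v$ be a unit vector with $\|B(\mu)v\|_2=\beta$. Let $\beta_1$ be the largest $\|B'(\mu)\|$ over the middle and high children of $B$ in $\mathcal F$, or $0$ if there is none. Define $\phi\in\R^d$ by $\ip\phi y=v\T F(\mu,y)v$. This vector does not depend on the data, and
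\[
\|\phi\|_2\lesssim(\beta+\beta_1)\,m_*^{-1/4}.
\]
Outside a further event of probability $1/(2n)$, for all $B$ and both halves, we have $\max_i|\ip\phi{g_i}|\lesssim\|\phi\|_2$ and $|\ip\phi\xi|\lesssim\sqrt N\|\phi\|_2$. Since $km_*^{-1/4}\asymp N\tau$, it follows that
\[
|\ip\phi{\xi-g(a)}|\lesssim k\|\phi\|_2\lesssim(\beta+\beta_1)N\tau .
\]
Expand $v\T F(u,u')v$ by bilinearity, and use Lemma~\ref{lem:reg}(iii) and $\Delta\asymp\sqrt\lambda N^2\tau^2$. We obtain
\[
|v\T F(\mu,\mu)v|\lesssim\tau(\beta+\beta_1)+\sqrt\lambda\,\tau^2 .
\]
By \eqref{eq:QB}, $|v\T F(\mu,\mu)v-\beta^2|\lesssim\beta_1^2$. Hence $\beta\lesssim\beta_1+\lambda^{1/4}\tau$. Induction over the $O(1)$ generations gives
\begin{equation}\label{eq:big}
\|B(\mu)\|\lesssim\lambda^{1/4}\tau\qquad\text{for all middle and high }B .
\end{equation}

\medskip\noindent\textbf{Consequences of acceptance: low pencils.} If there are none, take $z=0$. Otherwise Step 3 and \eqref{eq:mean} give $h_{V_*}(\mu)\lesssim\tau$. The support function of the intersection \eqref{eq:V} is the infimal convolution
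\[
h_{V_*}(\mu)=\min_z\Big\{\sum_j\|P_j(\mu-z)\|+m_*^{-1/4}\|z\|_2\Big\}.
\]
A minimizer satisfies $\|z\|_2\lesssim m_*^{1/4}\tau\asymp\be$ and $\|B(\mu-z)\|\lesssim\lambda^{1/4}\tau$ for every low $B$. For middle and high $B$ we have $\|B(z)\|\le m_*^{-1/4}\|z\|_2\lesssim\tau$, so the same bound follows from \eqref{eq:big}. Now \eqref{eq:family} gives (ii). \qed

\subsection{Explicit Rates}\label{sec:rates}

Partition $\{1,\dots,d\}$ into blocks $I_1,\dots,I_J$, with $J\le1+\log_2d$, and define
\[
\|u\|_\star=\max\Big\{\|u\|_\infty,\ \max_j|I_j|^{-1/4}\|u_{I_j}\|_2\Big\}.
\]

\begin{proposition}\label{prop:sym}
If $T$ is invariant under sign changes and under permutations within blocks, then
\[
(\sqrt d+J)^{-1/D}\inf_{u\in T}\|u\|_\star\ \le\ \kappa_D(T)\ \le\ C_D\sqrt J\,\inf_{u\in T}\|u\|_\star .
\]
The lower bound is witnessed in \eqref{eq:dual} by a tensor depending only on $D$ and the partition.
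\end{proposition}

The proof is in Appendix~\ref{app:sym}. Suppose $K$ and $\|\cdot\|_\circ$ in Corollary~\ref{cor:radius} have these symmetries, and put
\[
\rho_\star=\sup\big\{\|z+u\|_\circ:\ z+u\in K,\ \|z\|_2\le\be,\ \|u\|_\star\le\tau\big\}.
\]
Rescaling as in Corollary~\ref{cor:radius} shows that $\rho_\star\lesssim\rho_D\lesssim d^{1/(2D)}\rho_\star$. Thus every fixed degree fails below $\rho_\star$ up to logarithms, while a polynomial-time test succeeds above $O(n^\eta)\rho_\star$, on taking $D$ large. By Theorem~\ref{thm:alg} this test can use the explicit tensor, so it needs no knowledge of $K$ or of the norm.

\begin{example}[$\ell_p$ separation]\label{ex:lp}
Let $K=\R^d$ and $2\le p\le\infty$, with one block. Then
\[
\rho_\star\asymp\be+d^{1/(2p)}\Big(\frac1N+\frac\epsilon{\sqrt N}\Big)^{1/2}.
\]
The upper bound follows from $\|u\|_p\le\|u\|_\infty^{1-2/p}\|u\|_2^{2/p}$. For the lower bound take $z=\be e_1$, or let $u$ have $\lfloor\sqrt d\rfloor$ entries equal to $\tau$.
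\end{example}

\begin{example}[Besov bodies]\label{ex:besov}
Use blocks of sizes $2^j$, $j\ge0$, with $2N^2\le d\le N^{O(1)}$. For $1\le q\le2$ and $s>1/q-1/2$, let
\[
K=\big\{\mu:\|\mu_{I_j}\|_q\le2^{-j(s+1/2-1/q)}\text{ for all }j\big\},\qquad s'=s-\frac1{2q}+\frac14 .
\]
For $\ell_2$ separation,
\[
\rho_\star\asymp\be+\Big(\frac1N+\frac\epsilon{\sqrt N}\Big)^{2s'/(4s'+1)} .
\]
Indeed, in a decomposition $\mu=z+u$ we may assume $|u_i|\le|\mu_i|$ for all $i$. Then
\begin{equation}\label{eq:besov}
\|u_{I_j}\|_2^2\le\min\big\{\tau^22^{j/2},\ \tau^{2-q}2^{-jq(s+1/2-1/q)}\big\}.
\end{equation}
The two geometric sequences cross where $2^{-j(s'+1/4)}\asymp\tau$, which gives the upper bound. For the lower bound take $\be e_1$, or about $2^{j/2}$ entries of order $\tau$ at that level. At $\epsilon=0$ this is the exponent of Lepski and Spokoiny \cite{LS}.
\end{example}

Appendix~\ref{app:theory} shows that exhaustive search improves the second term of both rates by a power of $\epsilon\sqrt N$, when $p>2$ and $q<2$ respectively. So there is a polynomial gap between the minimax rate and the low-degree threshold whenever $\epsilon\sqrt N$ and $\rho_\star/\epsilon$ are both polynomially large in $n$.

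\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} shows that, at the level of exponents, the obstruction seen by bounded-degree polynomials is the only obstruction to efficient robust detection. For QCO sets it coincides with the information-theoretic one of \cite{LN1}. Examples~\ref{ex:lp} and~\ref{ex:besov} show that this coincidence fails for other classical geometries.

Three questions remain. The first is whether $n^\eta$ can be replaced by a polylogarithmic factor and $D$ allowed to grow with $n$. Our argument loses logarithmic factors in each generation of children, which is why we keep the number of generations bounded. The second is for which presentations of $K$ a good tensor in \eqref{eq:dual} can be computed, extending the width computation of \cite{LN2} to higher degrees. The third is whether a similar description holds for composite null hypotheses such as $\|\mu\|_2\le\rho_0$.

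\begin{thebibliography}{99}\small

\bibitem{APV} P. Abdalla, G. Paouris and R. Vershynin. On the geometry of Gaussian mean shift detection. arXiv:2611.14264, 2026.

\bibitem{BDLS} S. Balakrishnan, S. S. Du, J. Li and A. Singh. Computationally efficient robust sparse estimation in high dimensions. \emph{COLT}, 2017.

\bibitem{BB} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.

\bibitem{CHLLN} C. Canonne, S. B. Hopkins, J. Li, A. Liu and S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. \emph{FOCS}, 2023.

\bibitem{Cim} J. Cimpri\v c. A representation theorem for Archimedean quadratic modules on $*$-rings. \emph{Canad. Math. Bull.} 52, 2009.

\bibitem{DHPT} I. Diakonikolas, S. B. Hopkins, A. Pensia and S. Tiegel. SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more. arXiv:2412.21203.

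\bibitem{DKS} I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.

\bibitem{GC} A. J. George and C. Canonne. Robust testing in high-dimensional sparse models. arXiv:2205.07488, 2022.

\bibitem{Gor} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.

\bibitem{HP} U. Haagerup and G. Pisier. Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.} 71, 1993.

\bibitem{HKPRSS} S. B. Hopkins, P. K. Kothari, A. Potechin, P. Raghavendra, T. Schramm and D. Steurer. The power of sum-of-squares for detecting hidden structures. \emph{FOCS}, 2017.

\bibitem{IS} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.

\bibitem{KWB} D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

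\bibitem{LS} O. V. Lepski and V. G. Spokoiny. Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. \emph{Bernoulli} 5, 1999.

\bibitem{LN1} Y. Li and M. Neykov. Robust signal detection with quadratically convex orthosymmetric constraints. arXiv:2308.13036.

\bibitem{LN2} Y. Li and M. Neykov. Efficient robust constrained signal detection via Kolmogorov width approximations. arXiv:2605.11238, 2026.

\bibitem{Mao} S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.

\bibitem{Nar} S. Narayanan. Private high-dimensional hypothesis testing. \emph{COLT}, 2022.

\bibitem{Ose} I. V. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.} 33, 2011.

\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

\bibitem{WAM} A. S. Wein, A. El Alaoui and C. Moore. The Kikuchi hierarchy and tensor PCA. \emph{FOCS}, 2019.

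\end{thebibliography}

\appendix

\section{Theoretical Algorithm}\label{app:theory}

We use a consistent-subset test of the kind found in \cite{CHLLN,LN1}. Let $k=\lceil\be N\rceil$, and let $V$ be the set of unit vectors with at most $\lceil k^2/N\rceil$ nonzero entries. Then $\E h_V(g_1)\lesssim k/\sqrt N$, and Lemma~\ref{lem:res} gives $h_V(\xi-g(a))\lesssim k$ uniformly over $a\in\mathcal A$.

Let $L$ be a large power of $\ln n$. Accept if there is a set $U$ of at least $N-k$ indices such that
\[
h_V\Big(\sum_{i\in U'}Y_i\Big)\le Lk\qquad\text{for all }U'\subset U\text{ with }|U'|\ge N-2k .
\]
With probability at least $1-1/n$ the following hold. Under $H_0$, the uncorrupted indices form such a set. Conversely, if the test accepts, taking $U'$ to be the uncorrupted part of $U$ gives $h_V(\mu)\lesssim\be$. Let $z$ consist of the $\lceil k^2/N\rceil$ entries of $\mu$ of largest magnitude, and let $u=\mu-z$. Then
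\[
\|z\|_2\lesssim\be,\qquad \|u\|_\infty\lesssim N^{-1/2}=(\be\sqrt N)^{-1/2}\,\tau .
\]

Run this test together with the efficient test of Section~\ref{sec:rates}. If both accept, then also $\|u_{I_j}\|_2\le\|\mu_{I_j}\|_2\le O(n^\eta)(\be+\tau|I_j|^{1/4})$. In Example~\ref{ex:lp}, interpolation bounds the minimax radius by
\[
O(n^\eta)\Big(\be+(\be\sqrt N)^{-(1/2-1/p)}\,\tau\,d^{1/(2p)}\Big).
\]
In Example~\ref{ex:besov}, up to an additive $\be^2$ and a factor $n^{O(\eta)}$, the second term of \eqref{eq:besov} is multiplied by $(\be\sqrt N)^{-(1-q/2)}$. For $q<2$ this lowers the value at the crossing point by a fixed power of $\be\sqrt N$.

\section{Deferred Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}(a)}

We use the following identity \cite[Theorem 2.6]{KWB}. If $\mathbb Q$ is the law of a bounded random signal $X$ plus independent standard Gaussian noise, and $X'$ is an independent copy of $X$, then
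\begin{equation}\label{eq:ldlr}
\sup_{1\le\deg f\le D}\frac{(\E_{\mathbb Q}f-\E_0f)^2}{\operatorname{Var}_0f}=\sum_{j=1}^D\frac{\E\ip X{X'}^j}{j!}.
\end{equation}
By assumption there is a finitely supported random vector $u=\theta+z$, with $\theta\in T$ and $\|z\|_2\le c\be$, such that $\|\ip u{u'}\|_{L^D}\le c^2\tau^2$.

\medskip\noindent\textbf{Case $\epsilon\ge N^{-1/2}$.} Let $p=\epsilon/4$. Let $\zeta_1,\dots,\zeta_N$ be independent of each other and of $u$, equal to $1$ with probability $1-p$ and to $-(1-p)/p$ otherwise. Let $\mathbb Q$ be the law of $(\zeta_iu+g_i)_{i\le N}$.

Given $(\theta,z)$, these points are independent, and the law of each is within total variation $p+\|z\|_2/2\le\epsilon/2$ of $\mathcal N(\theta,I)$. The adversary applies an optimal coupling to each point and stops if its budget runs out. By Chernoff's bound this happens with probability at most $e^{-\epsilon N/6}\le e^{-\sqrt N/6}$.

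Here $\ip X{X'}=\ip\zeta{\zeta'}\ip u{u'}$. The variables $\zeta_i\zeta_i'$ are centered, have variance at most $p^{-2}$, and are bounded by $p^{-2}$. Bernstein's inequality gives
\[
\|\ip\zeta{\zeta'}\|_{L^j}\le C_0\big(\sqrt{jN}/p+j/p^2\big)\le C_1j\sqrt N/\epsilon=C_1j\tau^{-2},
\]
with absolute constants. So \eqref{eq:ldlr} is at most $\sum_{j\ge1}(eC_1c^2)^j$, which is at most $1/100$ for small $c$.

\medskip\noindent\textbf{Case $\epsilon<N^{-1/2}$.} Now $\be=\tau=N^{-1/2}$. Use the prior $\theta$ and no corruption. We have
\[
\E\ip u{z'}^D=\ip{\E u^{\otimes D}}{\E z^{\otimes D}}\le(c\tau)^{2D},
\]
so Minkowski's inequality gives $\|\ip\theta{\theta'}\|_{L^D}\le4c^2\tau^2$. Since $\ip X{X'}=N\ip\theta{\theta'}$, the sum \eqref{eq:ldlr} is at most $e^{4c^2}-1$, which is at most $1/100$ for small $c$. \qed

\subsection{Proof of Lemma \ref{lem:chaos}}\label{app:chaos}

For any pencil $P$, let $X_a=\sum_{b,c}g'_{c,b}\,P_c\otimes Q_{ab}$. Placing the $X_a$ side by side gives, up to a permutation of columns, a Gaussian series with coefficients $P_c\otimes F_b$, where $F_b=(Q_{1b},Q_{2b},\dots)$. Here $\row(F)=|Q|_0$ and $\col(F)=|Q|_2$. Stacking the $X_a$ gives a similar series with $\row(F)=|Q|_1$ and $\col(F)=|Q|_0$. Row and column norms are multiplicative under tensor products, so \eqref{eq:khin} yields
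\begin{equation}\label{eq:two}
\row(X)\lesssim\max\{\row(P),\ \sqrt m\,\col(P)\},\qquad
\col(X)\lesssim\max\{\row(P)/\sqrt m,\ \col(P)\}.
\end{equation}

For (iii), apply \eqref{eq:two} to $P\T$, for which $X=\tilde B\T$. For (i), take a single coefficient $P_1=1$ and apply \eqref{eq:khin} to $X(g_1)=Q(g_1,g_1')$. For (ii), take the row vectors $P_j=e_j\T$, $j\le N$. Then $\row(X)\lesssim\sqrt N$ and $\col(X)\lesssim1$. The block matrix in (ii) is $\sum_{i,a}g_{i,a}\,e_i\otimes X_a$, whose norm is $\lesssim\max\{\row(X),\sqrt N\col(X)\}\lesssim\sqrt N$. \qed

\subsection{Proof of Lemma \ref{lem:res}}\label{app:res}

The first bound is Gaussian concentration for the $r$-Lipschitz function $h_V$. For the second, it suffices to consider the extreme points of $\mathcal A$, which are indicators of sets $S$ with $|S|\le9k$. Let $G_S$ have rows $g_i\T$, $i\in S$. Chevet's inequality \cite{Gor} gives
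\[
\E\sup_{x\in V}\|G_Sx\|_2\le r\sqrt{|S|}+\nu .
\]
The supremum is $r$-Lipschitz in $G_S$. Gaussian concentration and a union bound over at most $(N+1)^{9k}$ sets complete the proof. \qed

\subsection{Proof of Proposition \ref{prop:sym}}\label{app:sym}

Let $\Pi_j$ be the coordinate projection onto $I_j$. The tensor
\[
A=\sum_{i\le d}e_i^{\otimes D}+\sum_{j\le J}\big(|I_j|^{-1/2}\Pi_j\big)^{\otimes D/2}
\]
has $\|A\|_F\le\sqrt d+J$ and $\ip A{u^{\otimes D}}\ge\|u\|_\star^D$. This proves the lower bound.

For the upper bound, fix $u\in T$ and normalize so that $\|u\|_\star\le1$. Let $\theta$ be $u$ with independent random signs and uniform permutations within blocks. Consider a block $I$ of size $m$, and write $(m)_l=m(m-1)\cdots(m-l+1)$. Khintchine's inequality and $|\theta_i|\le1$ give
\[
\E\ip{\theta_I}{\theta'_I}^D
\le C_D\sum_{l\le\min\{D/2,\,m\}}\ \sum_{\substack{i_1,\dots,i_l\in I\\ \text{distinct}}}\big(\E\,\theta_{i_1}^2\cdots\theta_{i_l}^2\big)^2
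\le C_D\sum_{l\le\min\{D/2,\,m\}}\frac{\|u_I\|_2^{4l}}{(m)_l}.
\]
Since $\|u_I\|_2^4\le m$ and $(m)_l\ge(m/e)^l$, this is bounded by a constant depending only on $D$. Summing over the blocks with Minkowski's inequality gives $\|\ip\theta{\theta'}\|_{L^D}\le C'_DJ$. \qed

\end{document}
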